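\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\cS}{\mathcal{S}}

\title{An elementary proof of the duality between Petz and sandwiched
conditional R\'enyi entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tomamichel, Berta and Hayashi showed that the optimized Petz and the
non-optimized sandwiched conditional R\'enyi entropies of reciprocal orders are
dual on finite-dimensional tripartite pure states. Here we derive this relation
directly from the definitions, using two Schmidt decompositions and Bernoulli's
inequality for real numbers. No closed formula for either entropy, no trace
inequality and no property of the divergences is needed beforehand, and one
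estimate serves for orders on both sides of $1$. The orders $0$, $1$ and
$\infty$ follow by taking limits.
\end{abstract}

\section{Introduction}

The R\'enyi divergence has two quantum versions in common use. In~\cite{tbh14},
Tomamichel, Berta and Hayashi found that purification turns a conditional
entropy built from one of them into a conditional entropy built from the other.
This note gives a short proof of that result.

All Hilbert spaces are finite-dimensional, and $\cS(B)$ is the set of density
operators on a system $B$. Powers of positive semi-definite operators are taken
on the support, and $\rho\ll\sigma$ means that the support of $\sigma$ contains
that of $\rho$. For a vector $|\phi\rangle$, normalized or not, we write
$\phi_{AB}$, $\phi_B$, etc.\ for the marginals of $|\phi\rangle\langle\phi|$.
Identity factors are often suppressed.

For a state $\rho$, an operator $\sigma\geq0$ and
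$\alpha\in(0,1)\cup(1,\infty)$, the \emph{Petz divergence}~\cite{petz86} and the
\emph{sandwiched divergence}~\cite{lennert13,wilde14} are
\begin{align}
  D_\alpha(\rho\|\sigma)
    &:=\frac{1}{\alpha-1}\log\tr\big\{\rho^\alpha\sigma^{1-\alpha}\big\},\\
  \widetilde D_\alpha(\rho\|\sigma)
    &:=\frac{1}{\alpha-1}\log\tr\Big\{\Big(\sigma^{\frac{1-\alpha}{2\alpha}}
      \rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha}\Big\}.
\end{align}
They are set to $+\infty$ if the trace vanishes, or if $\alpha>1$ and
$\rho\ll\sigma$ fails. At $\alpha\in\{0,1,\infty\}$ they are defined as limits
in $\alpha$; see~\cite{tbh14} for the values of these limits.

\section{Two Conditional R\'enyi Entropies}

A divergence gives a conditional entropy when its second argument is taken to be
$1_A$ tensored with a state of the conditioning system. That state can be
optimized or fixed to be the marginal. In the notation of~\cite{tbh14}, the two
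quantities that concern us are
\begin{align}
  H_\alpha^\uparrow(A|B)_\rho
    &:=\sup_{\sigma_B\in\cS(B)}-D_\alpha(\rho_{AB}\|1_A\otimes\sigma_B),
    \label{eq:up}\\
  \widetilde H_\beta^\downarrow(A|C)_\rho
    &:=-\widetilde D_\beta(\rho_{AC}\|1_A\otimes\rho_C).
    \label{eq:down}
\end{align}
The first extends Arimoto's classical conditional entropy~\cite{arimoto77}, and
the second was introduced for general orders in~\cite{tbh14}. At order $1$ both
are the conditional von Neumann entropy.

\section{The Duality Relation}

The von Neumann entropy obeys $H(A|B)_\rho+H(A|C)_\rho=0$ on pure states.
R\'enyi versions were first obtained for the non-optimized Petz
entropy~\cite{tcr09} and for the optimized sandwiched
entropy~\cite{lennert13,beigi13}; see~\cite{bgr26} for a recent extension of
these two to von Neumann algebras. The main result of~\cite{tbh14}, Theorem~2
there, is a third relation, which pairs~\eqref{eq:up} with~\eqref{eq:down}. It
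has since been generalized to mutual informations~\cite[Lem.~6]{ht16} and, in
the data-processing range, to a three-parameter family of entropies by means of
variational formulas for Schatten norms~\cite[Thm.~6.1]{rgt24}.

The proof in~\cite{tbh14} begins by solving the optimization in~\eqref{eq:up} in
closed form. This uses a H\"older inequality for traces when $\alpha<1$ and a
reverse one when $\alpha>1$, which are derived from their classical versions,
the pinching inequality and operator concavity. As noted there, one may instead
use the quantum Sibson identity of Sharma and Warsi~\cite{sharma13}, which
reduces the optimization to the non-negativity of $D_\alpha$ on states. A second
step shows that the operator in the closed formula and the sandwiched operator
are marginals of one vector.

We start from that vector, which is due to~\cite{tbh14}, and find that the first
step can be left out. In its Schmidt basis the sandwiched entropy cancels before
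anything has been optimized, and only the sign of a remainder has to be
determined. For this we use Bernoulli's inequality in the form
\begin{equation}
  \frac{x^{1-\alpha}-1}{1-\alpha}\leq x-1
  \qquad\text{for } x>0,\quad\alpha\in(0,1)\cup(1,\infty).
  \label{eq:bernoulli}
\end{equation}
It holds because the left side has the decreasing derivative $x^{-\alpha}$ and
the right side is its tangent at $x=1$. For $\alpha<1$ it extends to $x=0$ by
continuity.

\begin{theorem}[{\cite[Thm.~2]{tbh14}}]\label{thm:main}
Let $\rho_{ABC}=|\rho\rangle\langle\rho|$ be a pure state on a
finite-dimensional space, let $\alpha\in(0,1)\cup(1,\infty)$ and put
$\beta=1/\alpha$. Then
\[
  H_\alpha^\uparrow(A|B)_\rho+\widetilde H_\beta^\downarrow(A|C)_\rho=0 .
\]
\end{theorem}

\begin{proof}
Take a Schmidt decomposition
$|\rho\rangle=\sum_k r_k^{1/2}|u_k\rangle_{AB}|c_k\rangle_C$, raise its
coefficients to the power $\alpha$, and Schmidt decompose the result across
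$B:AC$:
\begin{equation}
  |\phi\rangle:=\sum_k r_k^{\alpha/2}\,|u_k\rangle_{AB}|c_k\rangle_C
  =\sum_i (Zp_i)^{\alpha/2}\,|b_i\rangle_B|v_i\rangle_{AC}.
  \label{eq:phi}
\end{equation}
Here $r_k,p_i>0$, and $Z>0$ is chosen so that $\sum_ip_i=1$. The first sum shows
that $\phi_{AB}=\rho_{AB}^\alpha$ and
$|\phi\rangle=\rho_C^{(\alpha-1)/2}|\rho\rangle
=\rho_C^{(1-\beta)/(2\beta)}|\rho\rangle$.
For any $\sigma_B\in\cS(B)$ with
$D_\alpha(\rho_{AB}\|1_A\otimes\sigma_B)<\infty$, the second sum then evaluates
both traces in the definitions:
\begin{align*}
  \tr\Big\{\Big(\rho_C^{\frac{1-\beta}{2\beta}}\rho_{AC}\,
     \rho_C^{\frac{1-\beta}{2\beta}}\Big)^\beta\Big\}
    &=\tr\{\phi_{AC}^\beta\}=Z,\\
  \tr\{\rho_{AB}^\alpha\sigma_B^{1-\alpha}\}
    &=\langle\phi|\sigma_B^{1-\alpha}|\phi\rangle=Z^\alpha S,
  \qquad S:=\sum_i p_i\langle b_i|(\sigma_B/p_i)^{1-\alpha}|b_i\rangle .
\end{align*}
Since $\frac{1}{1-\beta}=-\frac{\alpha}{1-\alpha}$, the terms with $\log Z$
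cancel, leaving
\begin{equation}
  -D_\alpha(\rho_{AB}\|1_A\otimes\sigma_B)
  +\widetilde H_\beta^\downarrow(A|C)_\rho=\frac{\log S}{1-\alpha}.
  \label{eq:gap}
\end{equation}
Now apply~\eqref{eq:bernoulli} to the eigenvalues of $\sigma_B/p_i$. (For
$\alpha>1$, zero eigenvalues carry no weight: finiteness means
$\phi_{AB}\ll1_A\otimes\sigma_B$, so every $|b_i\rangle$ lies in the support of
$\sigma_B$.) As the $|b_i\rangle$ are orthonormal, we get
\begin{equation}
  \frac{S-1}{1-\alpha}\leq\sum_i\big(\langle b_i|\sigma_B|b_i\rangle-p_i\big)
  \leq\tr\{\sigma_B\}-1=0 .
  \label{eq:sign}
\end{equation}
Because $\log S$ has the sign of $S-1$, the expression~\eqref{eq:gap} is never
positive. It vanishes for $\sigma_B=\sum_ip_i|b_i\rangle\langle b_i|$, where
$\rho_{AB}\ll1_A\otimes\sigma_B$ and $S=1$. Its supremum is therefore zero.
\end{proof}

The last step also shows that the result is unchanged if~\eqref{eq:up} is
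restricted to states with $\rho_{AB}\ll1_A\otimes\sigma_B$.

The individual steps have familiar ancestors. Equation~\eqref{eq:gap} is the
Sibson identity of~\cite{sharma13} seen in a Schmidt basis, with the dual
entropy as its constant term, and~\eqref{eq:sign} is the tangent-line argument
behind the inequalities of Gibbs and Klein. Our contribution is to merge them
with the vector of~\cite{tbh14} into one computation that needs no preparatory
lemma. The two facts that do the work are themselves contained in the theorem.
For trivial $B$, it says that $\tr\{\rho_A^\alpha\}=\tr\{\rho_C^\alpha\}$ for
all $\alpha$, which is the equality of spectra expressed by the Schmidt
decomposition. For trivial $A$, it gives $D_\alpha(\rho_B\|\sigma_B)\geq0$,
which is the conclusion of~\eqref{eq:sign}.

The relation is also stated at the limiting orders in~\cite[Thm.~3]{tbh14}, and
the case $\alpha=0$ goes back to Berta~\cite{berta08}. For completeness we
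supply the required exchange of limit and supremum, by a standard argument for
monotone families (cf.~\cite{mosonyi11}).

\begin{corollary}\label{cor:limits}
Theorem~\ref{thm:main} also holds for $(\alpha,\beta)=(0,\infty)$, $(1,1)$ and
$(\infty,0)$.
\end{corollary}

\begin{proof}
Write $d_\alpha(\sigma):=D_\alpha(\rho_{AB}\|1_A\otimes\sigma)$ and
$h_\alpha:=\widetilde H^\downarrow_{1/\alpha}(A|C)_\rho$. Below, $\alpha$ ranges
over $(0,1)\cup(1,\infty)$, where we have shown that
$\min_\sigma d_\alpha(\sigma)=h_\alpha$. Let $(s_j,|e_j\rangle)$ be the
eigenvalues and eigenvectors of $1_A\otimes\sigma$. Then $d_\alpha(\sigma)$ is
the logarithm of the power mean of order $\alpha-1$ of the numbers
$r_k/s_j\in(0,\infty]$, with the weights $r_k|\langle u_k|e_j\rangle|^2$
of~\cite{nussbaum09}. Hence $d_\alpha(\sigma)$ is non-decreasing in $\alpha$,
and so is $h_\alpha$. For $a\in\{0,1\}$ this gives
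\[
  \inf_\sigma d_a(\sigma)=\inf_\sigma\inf_{\alpha>a}d_\alpha(\sigma)
  =\inf_{\alpha>a}h_\alpha=h_a .
\]
At infinity, $d_\infty(\sigma)\geq h_\infty$ follows from
$d_\alpha(\sigma)\geq h_\alpha$. Conversely, the sets
$\{\sigma\in\cS(B):d_\alpha(\sigma)\leq h_\infty\}$ with $\alpha>1$ are
non-empty and nested. They are compact, since
$d_\alpha(\sigma)=\sup_{\varepsilon>0}d_\alpha(\sigma+\varepsilon1_B)$ is a
supremum of continuous functions. They therefore share a point $\sigma$, and it
satisfies $d_\infty(\sigma)\leq h_\infty$.
\end{proof}

\section{Some Consequences of the Proof}

Two further known results can be read off from~\eqref{eq:phi}. One is the closed
formula~\cite[Lem.~1]{tbh14} from which the original proof set out. The other is
the duality of Hayashi and Tomamichel~\cite[Lem.~6]{ht16} with a weight on $A$,
which we state for invertible weights.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, and for every positive definite
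$\omega_A$,
\begin{align}
  H_\alpha^\uparrow(A|B)_\rho
    &=\frac{\alpha}{1-\alpha}\log
      \tr\Big\{\big(\tr_A\{\rho_{AB}^\alpha\}\big)^{1/\alpha}\Big\},
    \label{eq:closed}\\
  \min_{\sigma_B\in\cS(B)}D_\alpha(\rho_{AB}\|\omega_A\otimes\sigma_B)
    &=-\widetilde D_\beta(\rho_{AC}\|\omega_A^{-1}\otimes\rho_C).
    \label{eq:weighted}
\end{align}
\end{corollary}

\begin{proof}
We found that $H_\alpha^\uparrow(A|B)_\rho=\frac{\alpha}{1-\alpha}\log Z$. The
non-zero eigenvalues of $\phi_B=\tr_A\{\rho_{AB}^\alpha\}$ are $(Zp_i)^\alpha$,
and~\eqref{eq:closed} follows. For~\eqref{eq:weighted}, apply the second Schmidt
decomposition to
\[
  |\phi'\rangle:=\omega_A^{\frac{1-\alpha}{2}}|\phi\rangle
  =(\omega_A^{-1}\otimes\rho_C)^{\frac{1-\beta}{2\beta}}|\rho\rangle
\]
in place of $|\phi\rangle$. The traces that define the two divergences
in~\eqref{eq:weighted} are then
$\langle\phi'|\sigma_B^{1-\alpha}|\phi'\rangle=Z^\alpha S$ and
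$\tr\{(\phi'_{AC})^\beta\}=Z$. Since $\omega_A$ is invertible, the support
conditions are the same as before, and~\eqref{eq:sign} together with the choice
$\sigma_B=\sum_ip_i|b_i\rangle\langle b_i|$ gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{tbh14}
M.~Tomamichel, M.~Berta and M.~Hayashi,
\emph{Relating different quantum generalizations of the conditional R\'enyi
entropy}, J.~Math.\ Phys.\ \textbf{55}, 082206 (2014), arXiv:1311.3887.

\bibitem{petz86}
D.~Petz, \emph{Quasi-entropies for finite quantum systems},
Rep.\ Math.\ Phys.\ \textbf{23}, 57 (1986).

\bibitem{lennert13}
M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel,
\emph{On quantum R\'enyi entropies: a new generalization and some properties},
J.~Math.\ Phys.\ \textbf{54}, 122203 (2013).

\bibitem{wilde14}
M.~M.~Wilde, A.~Winter and D.~Yang,
\emph{Strong converse for the classical capacity of entanglement-breaking and
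Hadamard channels via a sandwiched R\'enyi relative entropy},
Commun.\ Math.\ Phys.\ \textbf{331}, 593 (2014).

\bibitem{arimoto77}
S.~Arimoto, \emph{Information measures and capacity of order $\alpha$ for
discrete memoryless channels}, in Topics in Information Theory,
Colloq.\ Math.\ Soc.\ J\'anos Bolyai \textbf{16}, 41 (1977).

\bibitem{tcr09}
M.~Tomamichel, R.~Colbeck and R.~Renner,
\emph{A fully quantum asymptotic equipartition property},
IEEE Trans.\ Inf.\ Theory \textbf{55}, 5840 (2009).

\bibitem{beigi13}
S.~Beigi, \emph{Sandwiched R\'enyi divergence satisfies data processing
inequality}, J.~Math.\ Phys.\ \textbf{54}, 122202 (2013).

\bibitem{bgr26}
B.~Bergh, L.~Gao and M.~Rahaman,
\emph{Conditioning on subalgebras -- entropy duality and generalized quantum
Stein's lemma in von Neumann algebras}, arXiv:2610.00772 (2026).

\bibitem{ht16}
M.~Hayashi and M.~Tomamichel,
\emph{Correlation detection and an operational interpretation of the R\'enyi
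mutual information}, J.~Math.\ Phys.\ \textbf{57}, 102201 (2016),
arXiv:1408.6894.

\bibitem{rgt24}
R.~Rubboli, M.~M.~Goodarzi and M.~Tomamichel,
\emph{Quantum conditional entropies from convex trace functionals},
arXiv:2410.21976 (2024).

\bibitem{sharma13}
N.~Sharma and N.~A.~Warsi,
\emph{Fundamental bound on the reliability of quantum information transmission},
Phys.\ Rev.\ Lett.\ \textbf{110}, 080501 (2013), Lemma~3 of the Supplemental
Material; see also arXiv:1205.1712.

\bibitem{berta08}
M.~Berta, \emph{Single-shot quantum state merging},
Diploma thesis, ETH Zurich (2008), Prop.~3.11.

\bibitem{mosonyi11}
M.~Mosonyi and F.~Hiai,
\emph{On the quantum R\'enyi relative entropies and related capacity formulas},
IEEE Trans.\ Inf.\ Theory \textbf{57}, 2474 (2011).

\bibitem{nussbaum09}
M.~Nussbaum and A.~Szko{\l}a,
\emph{The Chernoff lower bound for symmetric quantum hypothesis testing},
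Ann.\ Statist.\ \textbf{37}, 1040 (2009).

\end{thebibliography}

\end{document}
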